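# Conflict Resolution Revisited

Claude

*Autonomous unpublished manuscript*

### Direct Proofs of Soundness and Refutational Completeness

## Abstract

Slaney and Woltzenlogel Paleo showed that their conflict resolution calculus **CR**, for first-order clauses without equality, is sound and refutationally complete. This paper makes the calculus's conventions on renaming, discharge and repeated instances explicit and gives a short direct proof of each half. Completeness holds because a maximal set of ground atoms that can be decided without conflict is a model. Soundness holds because a counterexample to the conclusion of an inference yields a counterexample to one of its premises. Neither proof uses another calculus, Herbrand's theorem or a lifting lemma. The two simulation theorems on which the original proof rests are also recovered by short arguments.

## 1. Introduction

Decisions, unit propagation and clause learning are the basic operations of a SAT-solver. The calculus **CR** of Slaney and Woltzenlogel Paleo (2016) turns them into first-order inference rules, and their main theorem is that these rules are sound and refutationally complete.

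Both halves were proved by translation. For completeness, resolution is translated into **CR** and Robinson's completeness theorem (1965) is invoked. For soundness, a **CR** derivation is unfolded into a tree, its copies are renamed apart, and all its unifiers are composed into one global substitution. The result is translated into a clausal natural deduction calculus, whose own soundness rests on a further translation that is only sketched.

We argue in **CR** itself, which is recalled in Sections 2 and 3. The completeness proof (Section 4) decides only ground atoms. Substitutions leave these unchanged, so there is nothing to lift, and a single learning step derives the negation of any atom outside a maximal conflict-free set. The soundness proof (Section 5) traces a counterexample upwards along one path of the given derivation, so there is nothing to unfold.

These two sections prove the whole theorem. Since the translations are of independent interest, we then show that **CR** linearly simulates resolution (Section 6) and that clausal natural deduction simulates **CR** (Section 7).

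## 2. Recalling Clausal Logic

We work without equality, in a first-order language with at least one constant. A *clause* is a finite multiset of literals, written as a disjunction. The empty clause is $\bot$, and truth constants inside clauses are assumed to have been simplified away. The dual of a literal $\ell$ is $\overline{\ell}$. Substitutions act on the right, $\varepsilon$ is the identity, and $\sigma$ is *idempotent* if $\sigma\sigma=\sigma$.

A *model* of a possibly infinite clause set $S$ is a structure in which every clause of $S$ is true under every valuation of the variables. A set $D$ of ground atoms defines a structure whose elements are the ground terms and whose true ground atoms are those in $D$. This structure is a model of $S$ exactly when all ground instances of clauses of $S$ are true in it.

## 3. The Conflict Resolution Calculus

A **CR** *derivation* from $S$ is a finite directed acyclic graph with one sink, in which every node $v$ is labelled with a clause $c_v$. It derives the label of its sink. A leaf is either an *input clause* (a member of $S$, up to renaming) or a *decision* $[\ell]$, where $\ell$ is any literal.

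Every other node $v$ is obtained from its premises by one of the rules below, using a substitution $\sigma_v$. One node may fill several premise positions. A path that starts at a decision $[\ell]$ and continues through $v_1,\dots,v_r$, with $r\ge0$, *carries* the literal $\ell\sigma_{v_1}\cdots\sigma_{v_r}$.

**Unit-propagating resolution.** If $k_i\sigma=\ell_i\sigma$ for all $i$:
$$
\frac{k_1\quad\cdots\quad k_n\qquad \overline{\ell_1}\vee\dots\vee\overline{\ell_n}\vee\ell}{\ell\sigma}\;\mathbf u(\sigma)
$$

**Conflict.** If $k\sigma=\ell\sigma$:
$$
\frac{k\qquad\overline{\ell}}{\bot}\;\mathbf c(\sigma)
$$

**Conflict-driven clause learning.** Let $d_1,\dots,d_m$ be decisions above the premise, let $I_j$ be the set of literals carried by the paths from $d_j$ to the premise, and let $\sigma$ be a renaming, possibly $\varepsilon$. The following inference *discharges* $d_1,\dots,d_m$:
$$
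\frac{\bot}{\bigvee_{j=1}^{m}\ \bigvee_{k\in I_j}\overline{k}\sigma}\;\mathbf{cl}(\sigma)
$$

A decision is discharged at most once. If it is discharged, every path from it to the sink must pass through the discharging node (the *scope condition*). A *proof* is a derivation with no undischarged decisions, and a *refutation* is a proof of $\bot$.

This definition spells out three points that are implicit in the original one.

- *Renaming.* Any renaming of a conclusion is part of the inference's substitution. Otherwise the decision $P(x)$ could lead from $\neg P(y)\vee Q(y)$ and $\neg Q(a)$ to the learned clause $\neg P(x)$.
- *Discharge.* The scope condition is the usual meaning of discharge. Without it, one could refute $\{\neg P\}$ by deciding $P$, learning $\neg P$ and reusing the discharged decision.
- *Repeated instances.* Each $I_j$ is a set, so equal instances of one decision are listed once. This is how the rule is applied in Example 3 of the original paper, where two paths yield the unit clause $P(a)$.

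**Remark.** The original paper keeps distinct clauses variable-disjoint. We do not require this, because it can always be arranged without changing the size or the conclusion of a derivation. Let $V_v$ be the set of variables in $c_v$ and in the literals carried to $v$. Choose renamings $\pi_v$, with $\varepsilon$ at the sink, that make the sets $V_v\pi_v$ pairwise disjoint. Label $v$ with $c_v\pi_v$, and let its new substitution act as $\pi_u^{-1}\sigma_v\pi_v$ on $V_u\pi_u$ for each premise $u$. A path that carried $k$ to $v$ now carries $k\pi_v$, so every inference remains correct.

We need one lemma, which says that a falsified clause gives a conflict.

**Lemma 1.** *Let $\sigma$ be idempotent, with $k_i\sigma=\ell_i\sigma$ for $1\le i\le n$. Then $\bot$ is derivable from the units $k_1,\dots,k_n$ and the clause $\overline{\ell_1}\vee\dots\vee\overline{\ell_n}$ by at most one $\mathbf u(\sigma)$ and at most one $\mathbf c(\sigma)$.*

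*Proof.* If $n=0$, the clause is already $\bot$. If $n=1$, apply $\mathbf c(\sigma)$. Otherwise propagate $\overline{\ell_n}\sigma$ using $k_1,\dots,k_{n-1}$, and apply $\mathbf c(\sigma)$ to it and $k_n$. ∎

## 4. Refutational Completeness

**Theorem 1.** *Every unsatisfiable clause set has a* **CR** *refutation.*

*Proof.* Suppose that $S$ has no refutation. Call a set of ground atoms *conflicting* if it contains all the undischarged decision literals of some derivation of $\bot$ from $S$. The empty set is not conflicting. Since derivations are finite, the union of a chain of non-conflicting sets is not conflicting. By Zorn's lemma there is a maximal non-conflicting set $D$. We show that $D$ is a model of $S$.

First, *every ground literal true in $D$ has a derivation whose undischarged decisions lie in $D$.*

- If $A\in D$, the decision $[A]$ derives $A$.
- If $A\notin D$, maximality gives a derivation of $\bot$ with undischarged decisions in $D\cup\{A\}$. At least one of them is $[A]$, since $D$ is not conflicting. Merge the undischarged leaves $[A]$ into one node, and discharge it by a final $\mathbf{cl}(\varepsilon)$. As $A$ is ground, every path from that node carries $A$, so the learned clause is $\neg A$.

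Now suppose that a ground instance $(\overline{\ell_1}\vee\dots\vee\overline{\ell_n})\theta$ of a clause of $S$ is false in $D$. We may take $\theta$ to be a ground substitution, hence idempotent. Each $\ell_i\theta$ is true in $D$, so it has a derivation as above. Take disjoint copies of these derivations and apply Lemma 1 to their conclusions and the input clause. This derives $\bot$ with all undischarged decisions in $D$, a contradiction. ∎

The constructions respect the scope condition and leave earlier learning inferences intact, because they only merge undischarged leaves and add inferences below sinks. For a countable language Zorn's lemma is unnecessary: go through the ground atoms in order, adding each one to $D$ unless that would make $D$ conflicting.

**Corollary 1.** **CR** *remains refutationally complete if all decisions must be ground atoms and all learned clauses must be negative ground units.*

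*Proof.* Admit only such derivations in the definition of "conflicting". Every construction in the proof stays within this class. ∎

## 5. Soundness

Fix a derivation from $S$. A path starting at a decision is *open* if it contains no node that discharges this decision. Let $\Delta_v$ be the set of literals carried by the open paths ending at $v$. Thus $\Delta_v=\{\ell\}$ at a decision $[\ell]$, and the scope condition gives $\Delta_v=\emptyset$ at the sink of a proof.

Let $u$ be a premise of $v$. An open path to $u$, when extended to $v$, either stays open or starts at a decision that $v$ discharges. Hence:

> $(\ast)$ For each $k\in\Delta_u\sigma_v$, either $k\in\Delta_v$, or $v$ is a learning node and $\overline k$ occurs in $c_v$.

**Theorem 2.** *If a clause $c$ has a* **CR** *proof from $S$, then every model of $S$ is a model of $c$.*

*Proof.* Fix a model of $S$. Call a valuation a *counterexample at $v$* if it makes all literals of $\Delta_v$ true and $c_v$ false. There is no counterexample at an input clause or at a decision.

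Suppose that $\alpha$ is a counterexample at an inner node $v$, and put $\sigma=\sigma_v$. Then $c_u\sigma$ is false under $\alpha$ for some premise $u$. Indeed, the instantiated premises of a propagation imply its conclusion, those of a conflict are dual to each other, and the premise of a learning inference is $\bot$. By $(\ast)$, all literals of $\Delta_u\sigma$ are true under $\alpha$. So the valuation that gives each variable $x$ the value of $x\sigma$ under $\alpha$ is a counterexample at $u$.

Repeating this step would lead to a counterexample at a leaf. Hence there is none at the sink. Since $\Delta$ is empty there, $c$ is true under every valuation. ∎

**Example 1.** In Example 3 of the original paper, the decision $P(x)$ propagates $Q$ from $\neg P(a)\vee Q$ and $\neg Q$ from $\neg P(b)\vee\neg Q$. The sets $\Delta$ at these two nodes are $\{P(a)\}$ and $\{P(b)\}$. At the conflict the set is $\{P(a),P(b)\}$. Learning empties it and concludes $\neg P(a)\vee\neg P(b)$. Both before and after learning, a counterexample would have to make $P(a)$ and $P(b)$ true.

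## 6. Simulation of Resolution

The resolution calculus has the rules
$$
\frac{\Gamma\vee\ell\qquad\overline{\ell'}\vee\Gamma'}{(\Gamma\vee\Gamma')\sigma}\ \ (\ell\sigma=\ell'\sigma)
\qquad\qquad
\frac{\ell_1\vee\dots\vee\ell_n\vee\Gamma}{(\ell_1\vee\Gamma)\sigma}\ \ (\ell_1\sigma=\dots=\ell_n\sigma),
$$
called resolution and factoring. As in the original paper, its derivations are directed acyclic graphs whose clauses are pairwise variable-disjoint. The *length* of a derivation is its number of inferences, and its *size* is the number of literal occurrences in its labels.

One construction handles both rules: decide the duals of the literals of the desired conclusion, already instantiated.

**Theorem 3.** *A resolution derivation of $c$ from $S$ of length $L$ and size $N$ can be transformed into a* **CR** *proof of $c$ from $S$ of length at most $4L$ and size at most $4N$.*

*Proof.* Consider an inference with conclusion $r$ and unifier $\sigma$, and let $V$ be the set of variables of its premises. Replace $\sigma$ by the restriction of $\sigma\rho$ to $V$, where $\rho$ sends the variables of $V$ to fresh ones. Since $r$ has no variable in $V$, the inference and its conclusion are preserved. Now $\sigma\sigma=\sigma$ and $r\sigma=r$.

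Introduce one decision $[\overline k]$ for each literal occurrence $k$ in $r$. Every premise literal $g$ that is not resolved upon corresponds to an occurrence of $g\sigma$ in $r$, and $\sigma$ unifies $\overline g$ with the decision for that occurrence. (In factoring, $\ell_1,\dots,\ell_n$ share one occurrence.)

For factoring, Lemma 1 now derives $\bot$ from the premise and these decisions. For resolution, first propagate $\ell\sigma$ from $\Gamma\vee\ell$ by $\mathbf u(\sigma)$, or keep the unit $\ell$ if $\Gamma$ is empty. Since $\sigma$ unifies this unit with $\ell'$, Lemma 1 derives $\bot$ from the second premise.

Every new decision has been used, and $\sigma$ fixes each of them. Discharging them by $\mathbf{cl}(\varepsilon)$ therefore gives exactly $r$. This last step is omitted if $r=\bot$.

Replace every inference by its block. Only the last node of a block is used outside it, so the scope condition holds. A block has at most four inferences, and it adds $|r|$ decision literals and at most two propagated literals. The total size is thus at most $2N+2L$. Finally $L\le N$, because the resolution derivation has at least $L+1$ nodes and only its sink can be empty. ∎

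## 7. Simulation by Natural Deduction

We need three rules of the clausal natural deduction calculus **CND** of Slaney and Woltzenlogel Paleo:

- $\to_E$ infers $\Gamma$ from $\ell$ and $\overline\ell\vee\Gamma$.
- $\to_I$ infers $\overline\ell\vee\Gamma$ from $\Gamma$ and discharges assumptions $\ell$ (as usual, possibly none).
- $\forall_E$ infers $\Gamma\theta$ from $\Gamma$.

Quantifying over all substitutions in the induction hypothesis removes the need for a global one.

**Theorem 4.** *For every node $v$ of a* **CR** *derivation from $S$ and every substitution $\theta$, the clause $c_v\theta$ has a* **CND** *derivation from $S$ whose undischarged assumptions lie in $\Delta_v\theta$. In particular, a* **CR** *proof of $c$ from $S$ yields a* **CND** *proof of $c$ from $S$.*

*Proof.* We use induction from the leaves. A decision $[\ell]$ becomes the assumption $\ell\theta$, and an input clause requires one $\forall_E$. At an inner node $v$, apply the induction hypothesis to each premise with the substitution $\sigma_v\theta$.

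For a propagation or a conflict, combine the resulting derivations by $\to_E$. For a learning inference, we have a derivation of $\bot$. Apply $\to_I$ once for each literal occurrence in $c_v\theta$, discharging all assumptions dual to it. In every case $(\ast)$ places the remaining assumptions in $\Delta_v\theta$.

For the last assertion, take the sink and $\theta=\varepsilon$. ∎

## 8. Related Work

The calculus, its soundness and completeness, and both simulation results are due to Slaney and Woltzenlogel Paleo (2016). Our comparisons and numbering refer to their arXiv version. The journal version (2018), for which an erratum was published, announces the same two simulation arguments in its abstract; its full text was not consulted. Itegulov, Slaney and Woltzenlogel Paleo (2017) built the prover Scavenger on the calculus.

Two ingredients used here come from the original paper. The sets $\Delta_v$ are essentially the antecedents of the sequent notation in its Section 8, which it does not use to prove soundness. Theorem 3 merges its separate constructions for factoring and resolution. Deriving a clause by assuming the duals of its literals and propagating is also the propositional proof-checking method of Goldberg and Novikov (2003).

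Reading a model off a maximal consistent set is the classical method of Lindenbaum and of Henkin (1949). Bezem (1990) used Zorn's lemma to prove ground resolution complete. The usual completeness proof for first-order resolution, formalized by Schlichtkrull (2018), combines semantic trees, Herbrand's theorem and a lifting lemma. The observation behind Section 4 is that in **CR** maximality among sets of ground atoms does all the work, because a decision may guess a ground instance outright.

Ground decisions are also central to the SCL calculus (see Bromberger, Schwarz and Weidenbach, 2023) and to the framework of Briefs and Weidenbach (2026), and soundness is proved there through semantic invariants. These are transition systems that learn clauses by resolution along a ground trail, whereas **CR** discharges possibly non-ground decisions in a graph. We know of no earlier direct proof of Theorems 1 and 2 for **CR**.

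## 9. Conclusion

The main theorem about **CR** rests on two simple properties of clause learning. Applied to a ground atom, the rule derives its negation, and this makes a maximal conflict-free set a model. Applied to arbitrary decisions, it moves their instances from the assumptions into the clause, which changes the counterexamples only by a renaming.

Like the original completeness theorem, Theorem 1 asserts that a refutation exists. Whether a particular search strategy finds one, and how quickly, is a separate question.

## References

M. Bezem. "Completeness of Resolution Revisited". In: *Theoretical Computer Science* 74 (1990), pp. 227–237.

Y. Briefs and C. Weidenbach. "Extending SMT Solving with Non-Ground Clause Learning". arXiv:2609.11509 (2026).

M. Bromberger, S. Schwarz and C. Weidenbach. "SCL(FOL) Revisited". arXiv:2302.05954 (2023).

E. Goldberg and Y. Novikov. "Verification of Proofs of Unsatisfiability for CNF Formulas". In: *DATE* (2003), pp. 886–891.

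L. Henkin. "The Completeness of the First-Order Functional Calculus". In: *Journal of Symbolic Logic* 14 (1949), pp. 159–166.

D. Itegulov, J. Slaney and B. Woltzenlogel Paleo. "Scavenger 0.1: A Theorem Prover Based on Conflict Resolution". In: *CADE-26* (2017).

J. A. Robinson. "A Machine-Oriented Logic Based on the Resolution Principle". In: *Journal of the ACM* 12 (1965), pp. 23–41.

A. Schlichtkrull. "Formalization of the Resolution Calculus for First-Order Logic". In: *Journal of Automated Reasoning* 61 (2018).

J. Slaney and B. Woltzenlogel Paleo. "Conflict Resolution: a First-Order Resolution Calculus with Decision Literals and Conflict-Driven Clause Learning". arXiv:1602.04568 (2016). Journal version in: *Journal of Automated Reasoning* 60 (2018).
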